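\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\fdp}{\mathrm{fdp}}
\newcommand{\tpp}{\mathrm{tpp}}
\newcommand{\tone}{\tau_{\mathrm{one}}}
\newcommand{\tpath}{\tau_{\mathrm{path}}}
\newcommand{\Pone}{\mathcal{P}_{\mathrm{one}}}
\newcommand{\Ppath}{\mathcal{P}_{\mathrm{path}}}
\newcommand{\dDT}{\delta_{\mathrm{DT}}}

\newtheorem{proposition}{Proposition}[section]
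\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A Power Envelope for Knockoffs with Lasso Path Statistics\\ under a Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knockoff procedures based on the Lasso usually rank a variable by its time of entry, or by its coefficient at one penalty. We determine how much power can be gained by using its whole path. The setting is an i.i.d.~Gaussian design with proportional dimensions, i.i.d.~coefficients and positive noise. We consider all sign-symmetric rules that can be approximated by looking at each variable's own coefficients and residual correlations at finitely many penalties. We find the exact asymptotic power envelope of this class, and a knockoff procedure with finite-sample FDR control whose tradeoff curve comes arbitrarily close to it. For every coefficient distribution of finite variance, the envelope is strictly better than the optimally tuned thresholded Lasso. When the sparsity $\epsilon$ tends to zero with $n/p$ of order $\epsilon\log(1/\epsilon)$, the envelope has a closed form. In this limit the gain can take the power from nearly zero to one, whereas the best power over all signals at most doubles, and the factor two is attained. Finally, on the unfavorable side of the Donoho--Tanner transition, the power of every rule in the class at a fixed nontrivial false discovery level is bounded away from one, uniformly over effect sizes and noise levels.
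\end{abstract}

\section{Introduction}

Imagine that we have fitted the Lasso over a range of penalties and must now report a list of variables, keeping the false discovery rate (FDR) below $q$. Knockoffs \citep{bc15} tell us where to cut any reasonable ranking of the variables, so the power depends mainly on which ranking we use. For each variable the Lasso supplies two curves, its coefficient and its correlation with the residual, as functions of the penalty $\lambda$. What is the best way to turn these curves into a score, and how good is the result?

\citet{wbc17} analyzed the score that records when a variable first enters the path. For an i.i.d.~Gaussian design they found its power to be close to that of an oracle which reports the Lasso support at the best $\lambda$, and whose limitations had been described by \citet{sbc17}. They closed by asking how much could be gained by ordering the variables according to other Lasso statistics. The best answer that we know of uses the size of the estimate at one penalty. \citet{wwm20} showed that the best penalty for this purpose is the one minimizing the mean squared error. \citet{wsbbc23} and \citet{wj22} computed the power of the corresponding knockoff procedures, which can be much higher than for entry times. These works optimize within a given family of scores, and do not say what other functions of the path can achieve. Bayesian statistics, which leave the Lasso altogether, are studied by \citet{sf22} and \citet{alm22}.

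We answer the question, in the asymptotic setting of \citet{wbc17} with positive noise, for a class that we call \emph{path rules}. Such a rule judges each variable by its own two curves, ignores their overall sign, and can be approximated arbitrarily well using finitely many penalties. Both of the rankings above give path rules (for entry times, with a cutoff bounded away from zero). Our findings are as follows.

First, the best tradeoff between false and true discoveries among path rules is that of a Gaussian sequence model with a certain noise level $\tpath$. It is approached by a weighted sum of debiased Lasso estimates, whose weights can be computed from the residuals (Theorems \ref{thm:envelope} and \ref{thm:knockoff}).

Second, no single penalty attains this tradeoff, whatever the parameters of the problem (Theorem \ref{thm:strict}). The difference can be as large as possible. In Example \ref{ex:gap}, where the signal is very sparse and its nonzero entries equal $1$ or $2$, entry times and the optimally tuned thresholded Lasso have power near zero, and a statistic using two penalties has power near one.

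Third, there are limits to what the path can give. Let the fraction $\epsilon$ of nonnulls tend to zero, with $n$ of order $p\epsilon\log(1/\epsilon)$. Then, to first order, one penalty can discover at most $n/(2\log(1/\epsilon))$ signals and a path rule at most twice as many. Each bound is approached for suitable effect sizes, provided that there are that many signals (Theorem \ref{thm:sparse}). For fixed $\epsilon$ and $n/p$, however, the boundary of the region in which nearly perfect selection is possible does not move: it is still the Donoho--Tanner curve (Theorem \ref{thm:dt}).

Several ingredients are borrowed. The joint law of Lasso estimates at several penalties follows from approximate message passing (AMP) theory \citep{bm12,jm13}. The equation for their covariance, and its estimation from residuals, appear in greater generality in \citet{kpdtb24}. Linear combination of fitted models is known as stacking \citep{breiman96}, and \citet{bellec16} aggregates along the Lasso path for prediction. Reducing correlated Gaussian observations to one sufficient statistic is also the device behind the optimality theorem of \citet{mw22} for first order methods. Our two-penalty construction reproduces the firm thresholding of \citet{gb97}, and it helps for the same reason as the relaxed Lasso \citep{meinshausen07}, by removing shrinkage bias. The main work here lies in proving strictness, and in obtaining bounds that hold for arbitrarily many penalties and weights of arbitrary size and sign.

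Section \ref{sec:tradeoff} derives the envelope and Section \ref{sec:knockoffs} gives the knockoff procedure. Section \ref{sec:power} compares the envelope with what one penalty achieves. Section \ref{sec:prediction} records the consequences for prediction, and Section \ref{sec:discussion} discusses the scope of the results. Three auxiliary proofs are in the Appendix.

\section{A tradeoff diagram for the whole path}\label{sec:tradeoff}

\subsection{The Lasso at several penalties}

Throughout, $\by=\bX\bbeta+\bz$, where $\bX\in\RR^{n\times p}$ has i.i.d.~$\calN(0,1/n)$ entries, $\bz\sim\calN(0,\sigma^2I)$ with $\sigma>0$, and $\bX,\bbeta,\bz$ are independent. The $\beta_j$ are i.i.d.~copies of $\Pi$, where $\EE\Pi^2<\infty$ and $\PP(\Pi\ne0)=\epsilon\in(0,1)$. We write $\Pi^*$ for $\Pi$ conditioned to be nonzero, and let $n,p\to\infty$ with $n/p\to\delta\in(0,\infty)$. For a selected set, FDP is the fraction of its members that are null (zero for the empty set), and TPP is the fraction of nonnulls that it contains.

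Let $\widehat\bbeta(\lambda)$ minimize $\frac12\|\by-\bX\mathbf b\|^2+\lambda\|\mathbf b\|_1$, and let $\br(\lambda)=\by-\bX\widehat\bbeta(\lambda)$. Put $\eta_t(x)=\mathrm{sgn}(x)(|x|-t)_+$, let $W$ be a standard normal variable independent of everything else, and define $R(\alpha,\mu)=\EE(\eta_\alpha(\mu+W)-\mu)^2$. Direct integration gives
\begin{align}
\partial_\mu R&=2\mu\,\PP(|\mu+W|\le\alpha),\qquad R(\alpha,0)\le e^{-\alpha^2/2},\qquad R(\alpha,\infty)=1+\alpha^2,\label{eq:R1}\\
\partial_\alpha R&=2\{\alpha\,\PP(|\mu+W|>\alpha)-\phi(\alpha-\mu)-\phi(\alpha+\mu)\},\label{eq:R2}\\
R&-\PP(|\mu+W|>\alpha)-\tfrac\alpha2\,\partial_\alpha R=\mu\,\EE[\mu+W;\,|\mu+W|\le\alpha]\ \ge0.\label{eq:R3}
\end{align}
Let $\alpha_0$ be the positive root of $R(\alpha,0)=\delta$ if $\delta<1$, and let $\alpha_0=0$ otherwise. Consider the system
\begin{equation}\label{eq:system}
\delta=\frac{\delta\sigma^2}{\tau^2}+\EE R(\alpha,\Pi/\tau),\qquad
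\lambda=\alpha\tau\Big(1-\frac1\delta\,\PP(|\Pi+\tau W|>\alpha\tau)\Big).
\end{equation}
We use the following facts from \citet[Propositions 1.3 and 1.4, Corollary 1.7]{bm12}. For $\alpha>\alpha_0$ the first equation has a unique root $\tau>0$. For $\lambda>0$ the system has a unique solution $(\alpha_\lambda,\tau_\lambda)$ with $\alpha_\lambda>\alpha_0$. The map $\lambda\mapsto\alpha_\lambda$ is an increasing homeomorphism onto an interval $(\underline\alpha,\infty)$, and $\underline\alpha>\alpha_0$ if $\delta<1$. If $\delta\ge1$ then $\underline\alpha=0$, since the second equation always gives $\lambda>0$.

Set $\theta_\lambda=\alpha_\lambda\tau_\lambda$, and define the rescaled residual and the debiased estimate by
\[
\widetilde\br(\lambda)=\frac{\theta_\lambda}{\lambda}\,\br(\lambda),\qquad u_j(\lambda)=\widehat\beta_j(\lambda)+\bX_j^T\widetilde\br(\lambda).
\]
The optimality conditions of the Lasso give $\widehat\beta_j(\lambda)=\eta_{\theta_\lambda}(u_j(\lambda))$. A \emph{grid} is a finite nonempty set $\Lambda\subset(0,\infty)$. The next lemma is deduced from known AMP results in the Appendix.

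\begin{lemma}\label{lem:joint}
There is a centered Gaussian process $(Z_\lambda)_{\lambda>0}$, independent of $\Pi$, with $\EE Z_\lambda^2=\tau_\lambda^2$ and
\begin{equation}\label{eq:cov}
C(\lambda,\lambda'):=\EE Z_\lambda Z_{\lambda'}=\sigma^2+\frac1\delta\,\EE e_\lambda e_{\lambda'},\qquad e_\lambda:=\eta_{\theta_\lambda}(\Pi+Z_\lambda)-\Pi,
\end{equation}
for which the following limits hold in probability. For every grid, the empirical law of $(\beta_j,(u_j(\lambda))_{\lambda\in\Lambda})$ converges, weakly and with second moments, to the law of $(\Pi,(\Pi+Z_\lambda)_{\lambda\in\Lambda})$. Moreover,
\[
\frac1n\,\widetilde\br(\lambda)^T\widetilde\br(\lambda')\to C(\lambda,\lambda'),\qquad \frac1n\|\widehat\bbeta(\lambda)\|_0\to1-\frac{\lambda}{\theta_\lambda}.
\]
It suffices here that the empirical law of $\bbeta$ converge to that of $\Pi$, weakly and with second moments.
\end{lemma}

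For weights $w\in\RR^\Lambda$ write $Z_w=\sum w_\lambda Z_\lambda$ and $e_w=\sum w_\lambda e_\lambda$. By \eqref{eq:cov},
\begin{equation}\label{eq:var}
\EE Z_w^2=\sigma^2\Big(\sum_\lambda w_\lambda\Big)^2+\frac1\delta\,\EE e_w^2 .
\end{equation}
The noise levels that we shall compare are
\[
\tau_\Lambda^2=\min\Big\{\EE Z_w^2:\ \sum_{\lambda\in\Lambda}w_\lambda=1\Big\},\qquad \tpath=\inf_\Lambda\tau_\Lambda,\qquad\tone=\inf_{\lambda>0}\tau_\lambda .
\]
The weights may be negative, and $\sigma\le\tpath\le\tone$. Our lower bounds rest on three properties of the process. To state them, put
\[
V_\lambda=Z_\lambda/\theta_\lambda,\qquad\pi_\lambda=2\Phi(-\alpha_\lambda),\qquad N_\Lambda(\mu)=\PP(|\mu+Z_\lambda|\le\theta_\lambda\text{ for all }\lambda\in\Lambda).
\]
Thus $N_\Lambda(\mu)$ is the limiting probability that a variable with coefficient $\mu$ is inactive on the whole grid.

\begin{lemma}\label{lem:structure}
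(a) If $\lambda\ge\lambda'$, then $\EE V_\lambda V_{\lambda'}\ge\EE V_\lambda^2=\alpha_\lambda^{-2}$. Hence $\EE(V_\lambda-V_{\lambda'})^2\le\alpha_{\lambda'}^{-2}-\alpha_\lambda^{-2}$, and $\lambda\mapsto Z_\lambda$ is continuous in $L^2$.

(b) With $\pi w$ denoting the entrywise product, $\EE Z_{\pi w}^2\le\frac{\delta}{1-\epsilon}\,\EE Z_w^2$ for all $w\in\RR^\Lambda$. The covariance matrix $C_\Lambda$ of $(Z_\lambda)_{\lambda\in\Lambda}$ is nonsingular.

(c) $\tau_\Lambda^2\ge\sigma^2+\frac\epsilon\delta\,\EE[\Pi^{*2}N_\Lambda(\Pi^*)]$.
\end{lemma}

\begin{proof}
(a) By duality, $\bv(\lambda)=\br(\lambda)/\lambda$ is the projection of $\by/\lambda$ on the convex set $\{\bv:\|\bX^T\bv\|_\infty\le1\}$. Let $\lambda>\lambda'$, $\bv=\bv(\lambda)$ and $\mathbf d=\bv(\lambda')-\bv$. The two projection inequalities read
\[
(\by-\lambda\bv)^T\mathbf d\le0\le(\by-\lambda'\bv-\lambda'\mathbf d)^T\mathbf d .
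\]
Hence $(\lambda-\lambda')\bv^T\mathbf d\ge\lambda'\|\mathbf d\|^2\ge0$, and so $\bv^T\bv(\lambda')\ge\|\bv\|^2$. Since $\bv(\lambda)=\widetilde\br(\lambda)/\theta_\lambda$, it remains to divide by $n$ and apply Lemma \ref{lem:joint}.

(b) On the event $\Pi=0$ we have $e_w=\sum w_\lambda\eta_{\theta_\lambda}(Z_\lambda)$. By Gaussian integration by parts, the orthogonal projection of this sum on the linear span of the $Z_\lambda$ is $Z_{\pi w}$. Therefore $\delta\,\EE Z_w^2\ge\EE e_w^2\ge(1-\epsilon)\EE Z_{\pi w}^2$. If $Z_w=0$, it follows that $Z_{Q(\pi)w}=0$ for every polynomial $Q$. The $\pi_\lambda$ are distinct, so $Q$ can be chosen to vanish at all but any one of them. This gives $w=0$.

(c) If the weights sum to one, then $e_w=-\Pi$ whenever $|\Pi+Z_\lambda|\le\theta_\lambda$ for all $\lambda\in\Lambda$. Now use \eqref{eq:var}.
\end{proof}

\subsection{Path rules and their envelope}

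Define the \emph{trace} of variable $j$ as
\[
U_j(\lambda)=\widehat\beta_j(\lambda)+\bX_j^T\br(\lambda).
\]
Since $\widehat\beta_j(\lambda)=\eta_\lambda(U_j(\lambda))$, the trace determines both the coefficient and the residual correlation.

\begin{definition}\label{def:rule}
A sequence of random sets $\widehat S\subset\{1,\dots,p\}$ is a \emph{path rule} if for every $\zeta>0$ there are a grid $\Lambda$ and a finite family $\mathcal B$ of Borel sets $B=-B\subset\RR^\Lambda$ with Lebesgue-null boundaries, such that with probability tending to one
\[
\min_{B\in\mathcal B}\ \big|\widehat S\,\triangle\,\{j:(U_j(\lambda))_{\lambda\in\Lambda}\in B\}\big|\le\zeta p .
\]
\end{definition}

The symmetry of $B$ means that changing the sign of a column does not affect its selection. The choice among the members of $\mathcal B$ may depend on all the data, and even on $\bbeta$. The following is proved in the Appendix.

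\begin{proposition}\label{prop:examples}
Let $\widehat t$ be any random threshold. For fixed $\lambda$, the set $\{j:|U_j(\lambda)|>\widehat t\,\}$ is a path rule. If $T_j=\sup\{\lambda:\widehat\beta_j(\lambda)\ne0\}$ and $\widehat t\ge t_0$ for a constant $t_0>0$, then $\{j:T_j\ge\widehat t\,\}$ is a path rule.
\end{proposition}

The first family contains the Lasso support, the thresholded Lasso and the thresholded debiased Lasso. The second is the ordering used by \citet{wbc17}.

For a sequence model with noise level $\tau$ and threshold $t\tau$, set
\[
\tpp(t,\tau)=\PP(|\Pi^*/\tau+W|>t),\qquad\fdp(t,\tau)=\frac{2(1-\epsilon)\Phi(-t)}{2(1-\epsilon)\Phi(-t)+\epsilon\,\tpp(t,\tau)}.
\]
The likelihood ratio of $|\Pi^*/\tau+W|$ to $|W|$ is
\[
\ell_\tau(x)=\EE\big[e^{-\Pi^{*2}/(2\tau^2)}\cosh(x\Pi^*/\tau)\big],
\]
which increases strictly to infinity on $[0,\infty)$. So $\fdp(\cdot,\tau)$ decreases strictly from $1-\epsilon$ to $0$. For $0<q<1-\epsilon$, let $t_q$ solve $\fdp(t,\tau)=q$, and put $\calP(q,\tau)=\tpp(t_q,\tau)$. This function is continuous. It is strictly decreasing in $\tau$, because lowering $\tau$ raises $\tpp(t,\tau)$ for every $t>0$ and hence lowers $t_q$. Write
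\[
\Ppath(q)=\calP(q,\tpath),\qquad\Pone(q)=\calP(q,\tone).
\]

\begin{theorem}[Power envelope]\label{thm:envelope}
For every path rule, every $q\in(0,1-\epsilon)$ and every $\gamma>0$,
\[
\PP\big(\FDP\le q\ \text{ and }\ \TPP\ge\Ppath(q)+\gamma\big)\to0 .
\]
For the rules $\{j:|U_j(\lambda)|>\widehat t\,\}$, the same holds with $\Pone(q)$ in place of $\Ppath(q)$.
\end{theorem}

\begin{proof}
Fix $\Lambda$ and $B$ as in Definition \ref{def:rule}. At each penalty, $U_j$ is obtained from $u_j$ by the odd bi-Lipschitz map $u\mapsto\eta_\theta(u)+(\lambda/\theta)(u-\eta_\theta(u))$. So $B$ corresponds to a symmetric set $B'$ of values of $u_j$, again with null boundary. Let $Z=(Z_\lambda)_{\lambda\in\Lambda}$. By Lemmas \ref{lem:joint} and \ref{lem:structure}(b), the fractions of nulls and of nonnulls selected by $B$ tend to
\[
\rho_0=\PP(Z\in B'),\qquad\rho_1=\PP(\Pi^*\bone+Z\in B').
\]
By symmetry, $\rho_1$ is unchanged if $\Pi^*$ is given an independent random sign. The minimum defining $\tau_\Lambda$ is attained at
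\begin{equation}\label{eq:weights}
w=\frac{C_\Lambda^{-1}\bone}{\bone^TC_\Lambda^{-1}\bone},\qquad\text{with}\quad\tau_\Lambda^2=\frac1{\bone^TC_\Lambda^{-1}\bone},
\end{equation}
and the likelihood ratio of $\pm\Pi^*\bone+Z$ to $Z$ at a point $u$ is $\ell_{\tau_\Lambda}(|w^Tu|/\tau_\Lambda)$. Define $t\in[0,\infty]$ by $\rho_0=2\Phi(-t)$. The Neyman--Pearson lemma gives $\rho_1\le\tpp(t,\tau_\Lambda)\le\tpp(t,\tpath)$. Thus $(\rho_0,\rho_1)$ lies in the compact set
\[
\mathcal R=\{(2\Phi(-t),\rho):\ t\in[0,\infty],\ 0\le\rho\le\tpp(t,\tpath)\}.
\]
As $\zeta$ is arbitrary and $\mathcal B$ is finite, the distance from the two selected fractions of a path rule to $\mathcal R$ tends to zero in probability. Now $\mathcal R$ is disjoint from the compact set
\[
\{(\rho_0,\rho_1)\in[0,1]^2:\ (1-q)(1-\epsilon)\rho_0\le q\epsilon\rho_1,\ \ \rho_1\ge\Ppath(q)+\gamma\}.
\]
Indeed, a common point would have $t<\infty$ and $\fdp(t,\tpath)\le q$, hence $t\ge t_q$ and $\rho_1\le\Ppath(q)$. Since the proportion of nonnulls tends to $\epsilon$, the first claim follows. For the second, only $\Lambda=\{\lambda\}$ is needed, and $\tau_\lambda\ge\tone$.
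\end{proof}

\section{Reaching the envelope with knockoffs}\label{sec:knockoffs}

The weights \eqref{eq:weights} depend on $\Pi$ and $\sigma$, but Lemma \ref{lem:joint} shows how to estimate them. Following \citet{wbc17}, append to $\bX$ a pool of $m$ independent $\calN(0,I/n)$ columns, indexed by $p+1,\dots,p+m$. Fit the Lasso to the enlarged design on a grid $\Lambda$, and from these fits compute
\[
\widehat\br(\lambda)=\frac{\br(\lambda)}{1-\|\widehat\bbeta(\lambda)\|_0/(n+1)},\qquad
\widehat C=\frac1n\big(\widehat\br(\lambda)^T\widehat\br(\lambda')\big)_{\lambda,\lambda'\in\Lambda}+\frac1nI,\qquad
\widehat w=\frac{\widehat C^{-1}\bone}{\bone^T\widehat C^{-1}\bone}.
\]
These are well defined, since almost surely the Lasso has at most $n$ nonzero coefficients. The \emph{stacked statistic} is
\[
S_j=\Big|\sum_{\lambda\in\Lambda}\widehat w_\lambda\big(\widehat\beta_j(\lambda)+\bX_j^T\widehat\br(\lambda)\big)\Big|,\qquad j=1,\dots,p+m .
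\]
We select $\{j\le p:S_j\ge\widehat t\,\}$, where $\widehat t$ is the smallest $t\in\{S_1,\dots,S_p\}$ for which
\begin{equation}\label{eq:fdphat}
\frac{p}{m+1}\cdot\frac{1+|\{j>p:S_j\ge t\}|}{1\vee|\{j\le p:S_j\ge t\}|}\le q .
\end{equation}
If there is no such $t$, nothing is selected.

\begin{theorem}[Validity and power of stacked knockoffs]\label{thm:knockoff}
Let $q\in(0,1)$. For all $n,p,m$ the procedure has FDR at most $(1-\epsilon)q$. If $m\to\infty$ and $m/p\to0$, then in probability
\[
\FDP\to(1-\epsilon)q,\qquad\TPP\to\calP\big((1-\epsilon)q,\tau_\Lambda\big).
\]
Along any increasing sequence of grids whose union is dense in $(0,\infty)$, the last limit converges to $\Ppath((1-\epsilon)q)$.
\end{theorem}

\begin{proof}
Permuting the columns permutes the $S_j$ in the same way. So, given $\bbeta$, their joint law is invariant under permutations of the null and knockoff indices. Theorem 3.1 of \citet{wbc17} states that under this condition the rule \eqref{eq:fdphat} has FDR at most $q$ times the proportion of nulls. Averaging over $\bbeta$ gives the first claim.

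As $m/p\to0$, Lemma \ref{lem:joint} applies to the enlarged design with the same $\Pi$ and $\delta$. Hence $\widehat C\to C_\Lambda$, and $\widehat w$ tends to \eqref{eq:weights}. The empirical laws of the null and nonnull statistics therefore tend to those of $\tau_\Lambda|W|$ and $|\Pi^*+\tau_\Lambda W|$. By exchangeability, the knockoff statistics are a simple random sample of size $m\to\infty$ from the pooled null and knockoff statistics, so they have the same limit as the nulls. Consequently the left side of \eqref{eq:fdphat} tends to $\fdp(t/\tau_\Lambda,\tau_\Lambda)/(1-\epsilon)$, uniformly on bounded sets of $t\ge0$. This function decreases strictly from $1$ to $0$. Thus $\widehat t$ tends to the point at which it equals $q$, and the limits of FDP and TPP follow. The last claim follows from the $L^2$ continuity in Lemma \ref{lem:structure}(a), which gives $\tau_\Lambda\to\tpath$.
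\end{proof}

As $q$ varies, the procedure traces the whole envelope to any desired accuracy, with grids that do not depend on $\Pi$ or $\sigma$. The factor $1-\epsilon$ is the usual price of not estimating the proportion of nulls. It affects only which point of the curve is reached.

\section{Power analysis}\label{sec:power}

\subsection{One penalty is never optimal}

\begin{theorem}[Strict improvement]\label{thm:strict}
For all $\epsilon,\delta,\sigma$ and $\Pi^*$ as in Section \ref{sec:tradeoff}, we have $\tpath<\tone$. Consequently $\Ppath(q)>\Pone(q)$ for every $q\in(0,1-\epsilon)$.
\end{theorem}

\begin{proof}
We first treat the two ends of the path. By \eqref{eq:R1} and \eqref{eq:system},
\[
\tau_\lambda^2\,(1-R(\alpha_\lambda,0)/\delta)\le\tau_\infty^2:=\sigma^2+\EE\Pi^2/\delta .
\]
So as $\lambda\to\infty$, $\tau_\lambda$ stays bounded while $\theta_\lambda\to\infty$. Hence $e_\lambda\to-\Pi$ in $L^2$ and $\tau_\lambda\to\tau_\infty$. Let $H=\eta_{\theta_1}(\Pi+Z_1)$, and note that $\EE\Pi H>0$. Put a small weight $x>0$ on the penalty $1$, and weight $1-x$ on a penalty tending to infinity. This gives
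\[
\tpath^2\le\sigma^2+\EE(xH-\Pi)^2/\delta<\tau_\infty^2 .
\]

By \eqref{eq:R1} and \eqref{eq:R2}, each function $\mu^k\partial_\mu^k\partial_\alpha^lR$ is bounded in $\mu$, locally uniformly in $\alpha$. The implicit function theorem, applied to the first equation in \eqref{eq:system}, therefore shows that $\tau$ is a $C^\infty$ function of $\alpha$, and that its derivative has the sign of $\EE\,\partial_\alpha R(\alpha,\Pi/\tau)$. This sign is negative for small $\lambda$. Indeed, if $\delta<1$, then \eqref{eq:R3} and \eqref{eq:system} give
\[
\tfrac\alpha2\,\EE\,\partial_\alpha R\le\delta\,(\lambda/\theta_\lambda-\sigma^2/\tau_\lambda^2),
\]
and $\theta_\lambda,\tau_\lambda$ have finite positive limits as $\lambda\to0$ because $\underline\alpha>\alpha_0$. If $\delta\ge1$, then $\alpha_\lambda\to0$, and $\EE\,\partial_\alpha R\le2\alpha-2\EE\phi(\alpha+|\Pi|/\sigma)$ by \eqref{eq:R2}. Thus either $\tone=\tau_\infty$, and we are done, or $\tone=\tau_{\lambda^*}$ for some $\lambda^*\in(0,\infty)$.

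In the latter case, suppose for a contradiction that $\tpath=\tau_{\lambda^*}$. Write $\theta=\theta_{\lambda^*}$, and parametrize nearby penalties by $x=\alpha_\lambda-\alpha_{\lambda^*}$. The functions
\[
\nu(x)=\tau_\lambda^2-\tau_{\lambda^*}^2=O(x^2),\qquad d(x)=\theta_\lambda-\theta=\tau_{\lambda^*}x+O(x^2)
\]
are smooth. No affine combination of $Z_{\lambda^*}$ and $Z_\lambda$ has smaller variance than $Z_{\lambda^*}$. So $Z_\lambda-Z_{\lambda^*}$ is independent of $Z_{\lambda^*}$ and has variance $\nu$. The variable $Y=\Pi+Z_{\lambda^*}$ has a positive Lipschitz density $f$. Applying \eqref{eq:var} with weights $(1,-1)$ gives
\[
\delta\nu=\EE\big(\eta_{\theta+d}(Y+\sqrt\nu\,W)-\eta_\theta(Y)\big)^2=\EE(\Delta_+-\Delta_-)^2,
\]
where
\[
\Delta_\pm=(\pm Y-\theta+D_\pm)_+-(\pm Y-\theta)_+,\qquad D_\pm=\pm\sqrt\nu\,W-d .
\]
We have $|\Delta_\pm|\le|D_\pm|$, and $\Delta_+\Delta_-\ne0$ forces $|D_+|+|D_-|>2\theta$. Hence $\EE|\Delta_+\Delta_-|=O(x^4)$. For a real number $D$, the function
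\[
y\mapsto((y+D)_+-y_+)^2-D^21\{y>0\}
\]
is supported in $[-|D|,|D|]$, is bounded by $D^2$ in absolute value, and has integral $D^3/2-|D|^3/6$. With $D\sim\calN(-d,\nu)$ we therefore obtain
\[
\delta\nu=(\nu+d^2)\,\PP(|Y|>\theta)+\{f(\theta)+f(-\theta)\}\Big(\tfrac12\EE D^3-\tfrac16\EE|D|^3\Big)+O(x^4).
\]
Since $\nu$, $d$ and $\EE D^3=-d^3-3d\nu$ are smooth, $\EE|D|^3$ equals a polynomial of degree at most three in $x$, plus $O(x^4)$. Since $\EE|D|^3=O(|x|^3)$, this polynomial is a multiple of $x^3$, and so it is nonpositive on one side of zero. This contradicts $\EE|D|^3\ge|d|^3\sim\tau_{\lambda^*}^3|x|^3$.
\end{proof}

\subsection{The size of the gain for sparse signals}

We now take a second limit, after $n,p\to\infty$:
\begin{equation}\label{eq:regime}
\epsilon\to0,\qquad L:=2\log(1/\epsilon),\qquad\epsilon L/\delta\to\kappa\in(0,\infty).
\end{equation}
There are then about $\kappa n/L$ nonnulls.

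\begin{theorem}[The envelope in the sparse limit]\label{thm:sparse}
Assume \eqref{eq:regime}, and fix $q\in(0,1)$.

(a) Let $\Pi^*$ be fixed and $L\sigma^2\to s^2\in(0,\infty)$. Define $a,b>0$ by
\begin{equation}\label{eq:ab}
a^2=s^2+\kappa\,\EE\min(\Pi^{*2},a^2),\qquad b^2=s^2+\kappa\,\EE[\Pi^{*2};\,|\Pi^*|<a].
\end{equation}
If $|\Pi^*|$ has no atom at $a$ or $b$, then $L\tone^2\to a^2$, $L\tpath^2\to b^2$, and
\[
\Pone(q)\to\PP(|\Pi^*|>a),\qquad\Ppath(q)\to\PP(|\Pi^*|>b).
\]

(b) With suprema taken over all $\Pi^*$ and all $\sigma>0$,
\[
\sup\Pone(q)\to\min(1,1/\kappa),\qquad\sup\Ppath(q)\to\min(1,2/\kappa).
\]
\end{theorem}

The formulas \eqref{eq:ab} have a simple reading. At one penalty, every signal found by the Lasso is shrunk by $a$, and this bias acts as noise for the other variables. The path lets us remove all of that noise, but none of the noise due to the signals that never enter.

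\begin{proof}
Put $a_\epsilon=\sqrt L\,\tone$ and $b_\epsilon=\sqrt L\,\tpath$, and fix $\zeta\in(0,1)$. We start with three estimates, in which $o(1)$ is uniform over $\Pi^*$, $\sigma$ and the penalties. Since $\log R(\alpha,0)\sim-\alpha^2/2$ as $\alpha\to\infty$, we have $\alpha_0^2/L\to1$.

Integrating \eqref{eq:R1} over $[0,\min(|\mu|,\alpha-\sqrt\alpha)]$ shows that $R(\alpha,\mu)\ge(1-o(1))\min(\mu^2,\alpha^2)$ for all $\alpha>\alpha_0$ and all $\mu$. So every solution of the first equation in \eqref{eq:system} satisfies
\begin{equation}\label{eq:L0}
L\tau^2\ge L\sigma^2+(\kappa-o(1))\,\EE\min(\Pi^{*2},\alpha^2\tau^2).
\end{equation}
As $\theta_\lambda\ge\alpha_0\tone=(1+o(1))a_\epsilon$, our first estimate follows:
\begin{equation}\label{eq:L1}
a_\epsilon^2\ge L\sigma^2+(\kappa-o(1))\,\EE\min(\Pi^{*2},a_\epsilon^2).
\end{equation}

Next, compare $V_\lambda$ with a standard Brownian motion at the times $\alpha_\lambda^{-2}\le\alpha_0^{-2}$. By Lemma \ref{lem:structure}(a), the variances agree and the covariances of $V$ are at least as large. The inequality of \citet{slepian62} says that the maximum of $V$ over a grid is then stochastically smaller. The reflection principle gives $\PP(\max_\Lambda|V_\lambda|>x)\le4\Phi(-x\alpha_0)$. For small $\epsilon$ and every grid, therefore,
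\begin{equation}\label{eq:never}
N_\Lambda(\mu)\ge1-4\Phi(-\zeta\alpha_0/2)\qquad\text{whenever }|\mu|\le(1-\zeta)a_\epsilon .
\end{equation}
Lemma \ref{lem:structure}(c) now gives the second estimate,
\begin{equation}\label{eq:L2}
b_\epsilon^2\ge L\sigma^2+(\kappa-o(1))\,\EE[\Pi^{*2};\,|\Pi^*|\le(1-\zeta)a_\epsilon].
\end{equation}

The third estimate is that, uniformly in $\tau$,
\begin{equation}\label{eq:L3}
\PP\big(|\Pi^*|>(1+\zeta)\sqrt L\,\tau\big)-o(1)\le\calP(q,\tau)\le\PP\big(|\Pi^*|>(1-\zeta)\sqrt L\,\tau\big)+o(1).
\end{equation}
For the upper bound, $2(1-\epsilon)(1-q)\Phi(-t_q)\le q\epsilon$ implies $t_q\ge(1-o(1))\sqrt L$. For the lower bound take $t=(1+\zeta/2)\sqrt L$, so that $2\Phi(-t)\le\epsilon^{1+\zeta}$. Then either $\fdp(t,\tau)\le q$ or $\tpp(t,\tau)\le\epsilon^\zeta/q$. In both cases $\calP(q,\tau)\ge\tpp(t,\tau)-\epsilon^\zeta/q$.

(a) Let $\psi(x)=s^2+\kappa\,\EE\min(\Pi^{*2},x^2)$. The ratio $\psi(x)/x^2$ decreases strictly from $\infty$ to $0$, so $a$ is well defined. From \eqref{eq:L1} we get $\liminf a_\epsilon\ge a$. From \eqref{eq:L2}, on letting $\zeta\to0$, we get $\liminf b_\epsilon\ge b$.

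For the converse, fix $x>a$, and set $\gamma=x^2/\psi(x)>1$ and $\alpha=\sqrt{\gamma L}$. For small $\epsilon$ we have $\alpha>\alpha_0$. Let $\tau$ solve the first equation in \eqref{eq:system}, and put $\theta=\alpha\tau$. By \eqref{eq:R1}, $R(\alpha,\mu)\le\epsilon^\gamma+\min(\mu^2,1+\alpha^2)$, where $\epsilon^\gamma=o(\delta)$. Together with \eqref{eq:L0} this gives
\[
\theta^2/\gamma=L\tau^2=(1+o(1))\,\psi(\theta).
\]
Hence $\theta\to x$ and $L\tau^2\to\psi(x)$. Also $\PP(|\Pi+\tau W|>\theta)\le\epsilon+\epsilon^\gamma=o(\delta)$, so $(\alpha,\tau)$ corresponds to a positive penalty $\lambda$. Letting $x\downarrow a$ proves $a_\epsilon\to a$.

Now take $a<x<x'$. Give the two corresponding penalties $\lambda,\lambda'$ the weights $x'/(x'-x)$ and $-x/(x'-x)$. The event $\Pi=0$ contributes $O((\epsilon^\gamma+\epsilon^{\gamma'})/\delta)=o(1)$ to $(L/\delta)\EE e_w^2$. Since $Z_\lambda,Z_{\lambda'}\to0$ in $L^2$, conditionally on $\Pi\ne0$ the error $e_w$ tends in $L^2$ to
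\[
\frac{x'\eta_x(\Pi^*)-x\,\eta_{x'}(\Pi^*)}{x'-x}-\Pi^* .
\]
This vanishes when $|\Pi^*|\ge x'$, and is otherwise at most $|\Pi^*|$ in absolute value. By \eqref{eq:var},
\begin{equation}\label{eq:two}
\limsup L\tau^2_{\{\lambda,\lambda'\}}\le s^2+\kappa\,\EE[\Pi^{*2};\,|\Pi^*|<x'].
\end{equation}
Letting $x'\downarrow a$ proves $b_\epsilon\to b$. The limits of the powers follow from \eqref{eq:L3}.

(b) By Markov's inequality, \eqref{eq:L1} and \eqref{eq:L2} show that each of
\[
\PP\big(|\Pi^*|>(1-\zeta)a_\epsilon\big),\qquad\PP\big((1-\zeta)b_\epsilon<|\Pi^*|\le(1-\zeta)a_\epsilon\big)
\]
is at most $(1+o(1))/(\kappa(1-\zeta)^2)$. The upper bounds follow from \eqref{eq:L3} on letting $\zeta\to0$.

For the lower bounds we apply (a). Since $a$ and $b$ increase strictly with $s$, the atoms in the following examples can be avoided by the choice of $s\in(0,1)$. Let $u<\min(1,1/\kappa)$, and let $\Pi^*$ equal $M$ with probability $u$ and $1$ otherwise. For large $M$ we have $\psi(M)\le1+\kappa+\kappa uM^2<M^2$. Thus $a<M$ and $\lim\Pone(q)\ge u$. Next let $u<\min(1/2,1/\kappa)$, and let $\Pi^*$ take the values $M,1,1/M$ with probabilities $u,u,1-2u$. Again $a<M$ for large $M$. Hence $b^2\le s^2+\kappa u+\kappa/M^2$, which is below $1$ for small $s$ and large $M$. Thus $\lim\Ppath(q)\ge2u$.
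\end{proof}

Part (b) compares the most favorable signal for each method. For a given signal the gain can be much more than a factor of two.

\begin{example}\label{ex:gap}
Take any $\kappa<1$ and $u\in(0,1/2)$. Let $\Pi^*$ equal $2$ with probability $u$ and $1$ otherwise, and let $s^2=1-\kappa+\kappa u/2$. Then $\psi(1)=1+\kappa u/2>1$ and $\psi(2)=1+7\kappa u/2<4$. So $1<a<2$, while $b^2=1-\kappa u/2<1$. At every fixed level $q$,
\[
\Pone(q)\to u,\qquad\Ppath(q)\to1 .
\]
By \eqref{eq:two} and Theorem \ref{thm:knockoff}, stacked knockoffs with just two penalties have power tending to one.

Entry times do not help here. The proof of Proposition \ref{prop:examples} approximates $\{j:T_j\ge t_0\}$ by the set of variables that are active somewhere on a grid. By \eqref{eq:never}, that set contains a vanishing fraction of the signals of size $1$, so the limiting power is at most $u$. This remains true if $\rho p$ knockoffs are appended for a fixed $\rho$, as in \citet{wbc17}, because dividing $\epsilon$ and $\delta$ by $1+\rho$ changes neither $\kappa$ nor $s$.
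\end{example}

\subsection{The phase transition does not move}

We return to fixed $\epsilon$ and $\delta$. The Donoho--Tanner curve can be written as
\[
\dDT(\epsilon)=\min_{\alpha\ge0}\big\{(1-\epsilon)R(\alpha,0)+\epsilon(1+\alpha^2)\big\}\le1 .
\]
If $\delta>\dDT(\epsilon)$, then $\tone^2\le\sigma^2/(1-\dDT(\epsilon)/\delta)$ for every $\Pi^*$ \citep{dmm11}, so that $\Pone(q)\to1$ as $\sigma\to0$. In view of Theorems \ref{thm:strict} and \ref{thm:sparse}, one might hope that path rules achieve this in a larger region. They do not.

\begin{theorem}[A tradeoff for all path rules]\label{thm:dt}
Let $\delta<\dDT(\epsilon)$. There are $c,K>0$, depending only on $\epsilon$ and $\delta$, such that
\[
\PP(|\Pi^*|\le K\tpath)\ge c\qquad\text{for all }\Pi^*\text{ and all }\sigma>0 .
\]
Consequently $\sup_{\Pi^*,\sigma}\Ppath(q)<1$ for every $q\in(0,1-\epsilon)$.
\end{theorem}

The constants depend on $(\epsilon,\delta)$, so there is no conflict with Theorem \ref{thm:sparse}(b).

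\begin{proof}
The idea is to show that a fixed fraction of the signals stays inactive on any grid, however fine. For this the noise must be able to cancel a signal at all penalties at once. For a grid $\Lambda$, let $\Sigma$ be the covariance matrix of $(V_\lambda)_{\lambda\in\Lambda}$, and define
\[
\|h\|_V^2=h^T\Sigma^{-1}h=\sup_{w\ne0}\frac{(w^Th)^2}{w^T\Sigma w},\qquad h\in\RR^\Lambda .
\]
We need the following lemma, whose proof is in the Appendix.

\begin{lemma}\label{lem:ball}
If $\delta<1$, there is $c_0>0$ depending only on $\delta$ such that, for all $\Lambda$ and $h$,
\[
\PP\Big(\max_{\lambda\in\Lambda}|V_\lambda+h_\lambda|\le\tfrac12\Big)\ge c_0\,e^{-\|h\|_V^2/2}.
\]
\end{lemma}

Below, constants depend only on $(\epsilon,\delta)$, and the word ``uniform'' has the same meaning. Since $\delta<1$, we have $\alpha_0>0$. Rescale $\Pi$, $\sigma$ and the penalties so that $\tone=1$. Then $\tau_\lambda\ge1$ and $\theta_\lambda\ge\alpha_\lambda>\alpha_0$.

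\medskip\noindent\emph{Step 1: many signals are of moderate size.}
There are constants $c_1\in(0,1)$ and $M$ such that
\[
(1-\epsilon)R(\alpha,0)+\epsilon(1-c_1)R(\alpha,M)>\delta\qquad\text{for all }\alpha\ge\alpha_0 .
\]
Otherwise we could find violations $\alpha^{(i)}$ along a sequence with $c_1\to0$ and $M\to\infty$. By \eqref{eq:R1}, $R(\alpha,M)\to\infty$ when both arguments diverge, so the $\alpha^{(i)}$ would be bounded. A limit point would give $\dDT(\epsilon)\le\delta$.

Since $\EE R(\alpha_\lambda,\Pi/\tau_\lambda)\le\delta$ and $R$ increases with $|\mu|$, it follows that $\PP(|\Pi^*|\le M\tau_\lambda)\ge c_1$ for every $\lambda$. Hence $\PP(|\Pi^*|\le M)\ge c_1$.

\medskip\noindent\emph{Step 2: many of them stay inactive.}
We claim that there is a constant $c_2>0$ such that, for $M'=\alpha_0/2$ or $M'=M$,
\begin{equation}\label{eq:claim}
\PP(|\Pi^*|\le M')\ge c_1/2,\qquad N_\Lambda(\mu)\ge c_2\quad\text{for all }\Lambda\text{ and }|\mu|\le M'.
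\end{equation}
If $\PP(|\Pi^*|\le\alpha_0/2)\ge c_1/2$, take $M'=\alpha_0/2$. Then $|\mu|/\theta_\lambda\le1/2$, and Lemma \ref{lem:ball} with $h=0$ suffices. Otherwise take $M'=M$, and note that
\[
m_2:=\EE[\Pi^{*2};\,|\Pi^*|\le M]\ge c_1\alpha_0^2/8 .
\]

In this case $\tau_\lambda^{-2}$ is a uniformly Lipschitz function of $\alpha_\lambda$ in the range $\alpha_\lambda\le5M$. To see this, let $(\alpha,\tau)$ and $(\alpha',\tau')$ belong to two penalties in that range, with $\tau\ge\tau'$. By \eqref{eq:system}, $\EE R(\alpha',\Pi/\tau')\le\EE R(\alpha,\Pi/\tau)$. Using \eqref{eq:R1} for the first inequality below and \eqref{eq:R2} for the last,
\begin{align*}
\epsilon m_2\,\PP(|M+W|\le\alpha_0)\,(\tau'^{-2}-\tau^{-2})&\le\EE R(\alpha,\Pi/\tau')-\EE R(\alpha,\Pi/\tau)\\
&\le\EE R(\alpha,\Pi/\tau')-\EE R(\alpha',\Pi/\tau')\le(10M+2)|\alpha-\alpha'| .
\end{align*}

Fix $\Lambda$, and let $\lambda_1$ be its smallest point. For $\lambda\ge\lambda_1$ put $g_\lambda=\EE V_\lambda V_{\lambda_1}$. On $\Lambda$ this is a column of $\Sigma$, so $\|g\|_V=1/\alpha_{\lambda_1}\le1/\alpha_0$. Lemma \ref{lem:structure}(a) and the Cauchy--Schwarz inequality give
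\[
\alpha_\lambda^{-2}\le g_\lambda\le\alpha_0^{-2},\qquad|g_\lambda-g_{\lambda'}|\le\alpha_0^{-1}|\alpha_\lambda^{-2}-\alpha_{\lambda'}^{-2}|^{1/2}.
\]
By symmetry we may assume $0\le\mu\le M$. Define a function $F$ on $(0,\pi_{\lambda_1}]$ by
\[
F(\pi_\lambda)=\frac{(\mu/\theta_\lambda-1/4)_+}{g_\lambda},\qquad\lambda\ge\lambda_1 .
\]
It vanishes when $\alpha_\lambda\ge4M$. Extend it to $[0,1]$ by $F(0)=0$ and by the value $F(\pi_{\lambda_1})$ to the right of $\pi_{\lambda_1}$. The preceding estimates show that $F$ has a uniform bound and a uniform modulus of continuity. So a Bernstein polynomial $Q$ of $F$, with uniformly bounded degree and coefficients, satisfies $|Q-F|\le\alpha_0^2/4$ on $[0,1]$.

Set $h_\lambda=Q(\pi_\lambda)g_\lambda$. Then $|h_\lambda-\mu/\theta_\lambda|\le1/2$ on $\Lambda$. By Lemma \ref{lem:structure}(b) and the variational formula for $\|\cdot\|_V$, entrywise multiplication by $\pi$ increases this norm by a factor of at most $\sqrt{\delta/(1-\epsilon)}$. Hence $\|h\|_V$ is uniformly bounded. Since
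\[
N_\Lambda(\mu)\ge\PP\Big(\max_{\lambda\in\Lambda}|V_\lambda+h_\lambda|\le\tfrac12\Big),
\]
Lemma \ref{lem:ball} proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 3: conclusion.}
By \eqref{eq:claim} and Lemma \ref{lem:structure}(c), $\tpath^2\ge(\epsilon c_2/\delta)\,\EE[\Pi^{*2};|\Pi^*|\le M']$. For a large constant $K$, Markov's inequality gives
\[
\PP(K\tpath<|\Pi^*|\le M')\le\frac{\delta}{\epsilon c_2K^2}\le\frac{c_1}4 .
\]
This proves the first assertion with $c=c_1/4$. Finally, if $q<1-\epsilon$ then
\[
2\Phi(-t_q)\le\frac{q\epsilon}{(1-q)(1-\epsilon)}<1,
\]
so $t_q\ge\underline t$ for some $\underline t>0$ depending only on $q$ and $\epsilon$. Therefore $1-\Ppath(q)\ge c\,\PP(|K+W|\le\underline t)>0$.
\end{proof}

\section{Prediction}\label{sec:prediction}

The benchmark for prediction in \citet{wbc17} is the limiting mean squared error of the Lasso at the best penalty, which is $\delta(\tone^2-\sigma^2)$. The weights that maximize power also improve on this benchmark. By Lemma \ref{lem:joint}, identity \eqref{eq:var} and the consistency of $\widehat w$,
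\[
\frac1p\Big\|\sum_{\lambda\in\Lambda}\widehat w_\lambda\widehat\bbeta(\lambda)-\bbeta\Big\|^2\ \stackrel{\PP}{\longrightarrow}\ \delta(\tau_\Lambda^2-\sigma^2),
\]
and no fixed weights on $\Lambda$ that sum to one give a smaller limit. No knockoffs are needed here. By Theorem \ref{thm:strict}, the limit is strictly below the benchmark for all sufficiently large grids in the sequences of Theorem \ref{thm:knockoff}. Under the assumptions of Theorem \ref{thm:sparse}(a),
\[
\frac{\tpath^2-\sigma^2}{\tone^2-\sigma^2}\ \longrightarrow\ \frac{\EE[\Pi^{*2};\,|\Pi^*|<a]}{\EE\min(\Pi^{*2},a^2)} .
\]
This ratio is zero when, for instance, $\Pi^*\equiv1$ and $s^2+\kappa<1$.

\section{Discussion}\label{sec:discussion}

Under an i.i.d.~Gaussian design, the information that a path rule can use is asymptotically contained in one linear combination of debiased estimates. Nonlinear features of a trace, such as its entry time, add nothing to that combination. The optimal combination always improves on the best single penalty, and in the sparse limit two penalties come arbitrarily close to the whole first order gain.

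The upper bounds on power concern path rules only. They do not cover methods that rerun the Lasso on modified data, or that depend in an essential way on a number of penalties growing with $n$. The results are also asymptotic. We have not determined how large a grid can usefully be at a given sample size, nor how small $\epsilon$ must be for \eqref{eq:ab} to be a good approximation. It would be interesting to know whether the factor two persists for correlated Gaussian designs, where the finite-sample projection inequality behind Lemma \ref{lem:structure}(a) is still available.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:joint}]
For each $\lambda\in\Lambda$, run AMP from $\bx^0_\lambda=0$ and $\br^0_\lambda=\by$:
\[
\bx_\lambda^{i+1}=\eta_{\theta^i_\lambda}(\bx_\lambda^i+\bX^T\br_\lambda^i),\qquad
\br_\lambda^{i}=\by-\bX\bx_\lambda^{i}+\omega_\lambda^i\br_\lambda^{i-1},\qquad\omega_\lambda^i=\|\bx_\lambda^i\|_0/n .
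\]
Here $\theta_\lambda^i=\alpha_\lambda C^i(\lambda,\lambda)^{1/2}$, where $C^0\equiv\sigma^2+\EE\Pi^2/\delta$ and, with $Z^i\sim\calN(0,C^i)$ independent of $\Pi$,
\begin{equation}\label{eq:rec}
C^{i+1}(\lambda,\lambda')=\sigma^2+\frac1\delta\,\EE\Big[\big(\eta_{\theta^i_\lambda}(\Pi+Z^i_\lambda)-\Pi\big)\big(\eta_{\theta^i_{\lambda'}}(\Pi+Z^i_{\lambda'})-\Pi\big)\Big].
\end{equation}
We condition on $\bbeta$ and $\bz$, and use two published results. Both require only that the empirical laws of these vectors converge, weakly and with second moments.

The first is state evolution for AMP with matrix-valued iterates \citep[Theorem 1 and Section 3]{jm13}. For fixed $i$, the empirical law of $(\beta_j,((\bx^i_\lambda+\bX^T\br^i_\lambda)_j)_\lambda)$ converges, weakly and with second moments, to that of $(\Pi,(\Pi+Z^i_\lambda)_\lambda)$, and $(\br^i_\lambda)^T\br^i_{\lambda'}/n\to C^i(\lambda,\lambda')$. (A singular initial covariance is covered by adding small independent noise to the starting points. Once the $\omega^i_\lambda$ are replaced by their limits, a fixed number of iterations depends continuously on this perturbation, uniformly in $n$.)

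The second is Proposition 1.3 together with Theorem 1.8 of \citet{bm12}. They state that $C^i(\lambda,\lambda)\to\tau_\lambda^2$ and that $\lim_i\lim_n\|\bx^i_\lambda-\widehat\bbeta(\lambda)\|^2/p=0$.

It follows that $\lim_i\lim_n\omega^i_\lambda=\omega:=1-\lambda/\theta_\lambda\in(0,1)$. Suppress $\lambda$ from the notation. Since $\widetilde\br=\by-\bX\widehat\bbeta+\omega\widetilde\br$,
\[
\br^i-\widetilde\br=\bX(\widehat\bbeta-\bx^i)+\omega(\br^{i-1}-\widetilde\br)+(\omega^i-\omega)\br^{i-1}.
\]
The operator norm of $\bX$ is asymptotically bounded, and $\|\br(\lambda)\|\le\|\by\|$. So $d_i=\limsup_n\|\br^i-\widetilde\br\|/\sqrt n$ is finite and satisfies $d_i\le\omega d_{i-1}+o(1)$ as $i\to\infty$. Hence $d_i\to0$, and likewise $\bx^i+\bX^T\br^i$ approximates $(u_j)_{j\le p}$ in normalized Euclidean norm.

Therefore $C^i$ is a Cauchy sequence, and its limit $C$ is the limit of $\widetilde\br(\lambda)^T\widetilde\br(\lambda')/n$. In particular, $C$ does not depend on the grid. The convergence of the empirical law follows, and passing to the limit in \eqref{eq:rec} gives \eqref{eq:cov}. Finally, $\widehat\beta_j\ne0$ if and only if $|u_j|>\theta_\lambda$. Since $\Pi+Z_\lambda$ has no atoms, \eqref{eq:system} gives the limit of $\|\widehat\bbeta\|_0/n$.
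\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
The empirical law of $|U_j(\lambda)|$ has a limit without atoms. So finitely many quantiles of this limit approximate every threshold, which proves the first claim.

For the second, put $G(x)=\bX^T\bv(1/x)$ and $G(0)=0$, with $\bv$ as in the proof of Lemma \ref{lem:structure}. Projections are contractions, so $G$ is Lipschitz. With probability tending to one, $\|G'(x)\|^2\le\|\bX\|^2\|\by\|^2\le Ap$ for a constant $A$ and almost every $x$. Also $|G_j|\le1$, and by continuity $|G_j(1/T_j)|=1$ whenever $T_j>0$.

Fix small $x_*,\xi>0$ and a step $\Delta\le x_*$ such that $1/(t_0\Delta)$ is an integer. Use the grid $\lambda_k=1/(k\Delta)$, $1\le k\le1/(t_0\Delta)$, and the sets
\[
A_k=\{j:\ |U_j(\lambda_l)|>\lambda_l\text{ for some }1\le l\le k\},\qquad A_0=\varnothing .
\]
These have the form required by Definition \ref{def:rule}. With $\widehat k=\lfloor1/(\widehat t\Delta)\rfloor$ we have $A_{\widehat k}\subset\{j:T_j\ge\widehat t\,\}$. Every $j$ in the difference falls into one of three cases.

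(i) $1/T_j\le2x_*$. Then $\int_0^{2x_*}(G_j')^2\ge1/(2x_*)$. There are at most $4Ax_*^2p$ such indices.

(ii) $G_j$ changes by more than $\xi$ on a subinterval of $[0,1/t_0]$ of length at most $\Delta$. Then $\int_0^{1/t_0}(G_j')^2\ge\xi^2/\Delta$. There are at most $A\Delta p/(t_0\xi^2)$ such indices.

(iii) Neither holds. Then $l=\lfloor1/(T_j\Delta)\rfloor\le\widehat k$ satisfies $l\Delta\ge x_*$ and $|G_j(l\Delta)|\ge1-\xi$. Where $j$ is inactive we have $u_j(\lambda)/\theta_\lambda=G_j(1/\lambda)$. Therefore
\[
\max\{|u_j(\lambda_l)|/\theta_{\lambda_l}:\ x_*/\Delta\le l\le\widehat k\}\in[1-\xi,1].
\]
For each of the finitely many possible values $k$ of $\widehat k$, the proportion of such indices is asymptotically at most
\[
\PP\Big(\max_{x_*/\Delta\le l\le k}|\Pi/\theta_{\lambda_l}+V_{\lambda_l}|\in[1-\xi,1]\Big).
\]
Regress these $V_{\lambda_l}$ on the standard normal variable $\alpha_{t_0}V_{t_0}$. By Lemma \ref{lem:structure}(a), all slopes are at least $\varsigma=\alpha_{t_0}/\alpha_{1/x_*}^2$. Given $\Pi$ and the regression residuals, each of the two maxima $\max_l\pm(\Pi/\theta_{\lambda_l}+V_{\lambda_l})$ is a monotone function of that variable, with slope at least $\varsigma$ in absolute value. So the probability is at most $2\xi/(\varsigma\sqrt{2\pi})$.

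Choosing first $x_*$, then $\xi$, and then $\Delta$ makes the total count less than $\zeta p$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
Index $V$ by the times $t=\alpha_0^2/\alpha_\lambda^2\in(0,1)$, $\lambda\in\Lambda$, and add the time $0$ with $V(0)=0$. By Lemma \ref{lem:structure}(a), $\EE(V(t)-V(t'))^2\le|t-t'|/\alpha_0^2$. Let $t_{[k]}$ be the smallest index in the half-open dyadic interval of length $2^{-k}$ that contains $t$. Then
\[
V(t)=\sum_{k\ge1}\big(V(t_{[k]})-V(t_{[k-1]})\big),
\]
with finitely many nonzero terms. At level $k$ there are at most $2^k$ different increments, each of variance at most $2^{1-k}/\alpha_0^2$. If for every $k$ all of them are at most $1/(4k^2)$ in absolute value, then $\max|V|\le1/2$.

By the inequality of \citet{sidak67}, the probability that a centered Gaussian vector lies in a centered rectangle is at least the product of the marginal probabilities. Thus, with $J=[-\frac12,\frac12]^\Lambda$,
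\[
\PP(V\in J)\ge\prod_{k\ge1}\PP\Big(|W|\le\frac{\alpha_02^{(k-1)/2}}{4k^2}\Big)^{2^k}=:c_0>0 .
\]
Finally, a change of variables and the symmetry of $J$ give
\[
\PP(V+h\in J)=e^{-\|h\|_V^2/2}\,\EE\big[\cosh(h^T\Sigma^{-1}V);\,V\in J\big]\ge c_0\,e^{-\|h\|_V^2/2}.\qedhere
\]
\end{proof}

\end{document}
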